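# Dimension-Free MMSE and Cramér–Rao Bounds for Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the covariance matrix of a log-concave signal determines its minimum mean squared error (MMSE) in white Gaussian noise up to a factor of three, for every dimension, spectrum and signal-to-noise ratio (SNR). The mutual information and the distortion-rate function are at least those of a Gaussian signal whose covariance is scaled by $e/(2\pi)$, and this constant is optimal. For an arbitrary regular channel, the Bayesian Cramér–Rao bound on the Fisher-weighted error remains valid, up to a universal factor, when the Fisher information of the prior is replaced by its inverse covariance. The resulting bound is tight up to that factor for every log-concave prior. The proofs use a Kullback–Leibler divergence constraint on every marginal of the input, in place of a single divergence ball. Applications include causal filtering, compressed sensing and logistic regression.

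## I. Introduction and Problem Formulation

The error of the best linear estimator can be computed from second moments and bounds the MMSE from above. How much a nonlinear estimator can gain is much harder to decide, since this requires a lower bound of comparable size.

The standard lower bound is the Bayesian Cramér–Rao bound [2]. It involves the Fisher information of the prior and is vacuous for uniform and exponential inputs. Aras, Lee, Pananjady and Courtade [3] removed this term for log-concave priors. Their result gives the correct order for scalar parameters, but in higher dimensions it depends on the covariance and the Fisher information only through their traces.

Fauß, Dytso and Poor [1] bounded the MMSE over a Kullback–Leibler (KL) divergence ball around a jointly Gaussian distribution. Related bounds for rate-distortion functions appear in [4], [5]. For log-concave vectors in $\mathbb R^K$, the required radius is $O(K)$. This is the entropic form [6] of the slicing theorem [7]. Together, these results give constant-factor bounds when the spectrum is flat. They do not do so for colored signals: a radius of order $K$ can be spent on the few directions that carry most of the error, and the bound then vanishes as $K$ grows.

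This obstacle is removed here by constraining all marginals at once. The bounds obtained in this way depend on the spectrum but not on the dimension.

To be precise, let $X\in\mathbb R^K$ have distribution $P$ and covariance matrix $\Sigma\succ0$. For a random vector $S$ and an observation $Y$, write
$$
\operatorname{mmse}_{S|Y}:=E\|S-E[S|Y]\|^2 .
$$
Logarithms are natural, $h$ is the differential entropy, and $S^j:=(S_1,\dots,S_j)$. The ordered eigenvalues of a matrix $C\succeq0$ are $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, padded with zeros. The KL divergence between a random vector $Z$ and the Gaussian vector with the same mean and covariance is
$$
D(Z)=\tfrac12\log\det(2\pi e\operatorname{Cov}Z)-h(Z).
$$
The set of feasible input distributions is
$$
\mathcal P_\varepsilon(\Sigma):=\bigl\{P:\operatorname{Cov}X=\Sigma,\ D(AX)\le j\varepsilon\ \text{ for all } j \text{ and all } A\in\mathbb R^{j\times K}\text{ of rank } j\bigr\}. \tag{1}
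$$

By [8], every $Z\in\mathbb R^j$ with a log-concave density satisfies $h(Z)\ge j+\frac12\log\det\operatorname{Cov}Z$. Linear maps preserve log-concavity. Hence every log-concave $P$ belongs to $\mathcal P_{\varepsilon_*}(\Sigma)$, where
$$
\varepsilon_*=\tfrac12\log\frac{2\pi}{e},\qquad e^{-2\varepsilon_*}=\frac e{2\pi}. \tag{2}
$$
The preprint [8] is needed only for the numerical constants. If [6], [7] are used instead, the bounds below hold with an unspecified universal $\varepsilon_*$ and correspondingly modified constants.

Two problems are considered. The first is to bound the MMSE over $\mathcal P_\varepsilon(\Sigma)$ for a linear channel with Gaussian noise. The second is to find, for a given log-concave input, the smallest MMSE among all channels with given Fisher information. Section II states the results and Section III proves them. Consequences and limitations are discussed in Section IV, examples are given in Section V, and Section VI lists open problems.

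## II. Main Result

The bounds are expressed through the corresponding Gaussian quantities. Consider the channel
$$
Y=HX+N,\qquad H\in\mathbb R^{M\times K}, \tag{3}
$$
where $N\sim\mathcal N(0,I_M)$ is independent of $X$. The error covariance of the best linear estimator of $X$ is $\Xi:=(\Sigma^{-1}+H^{\mathsf T}H)^{-1}$. With $\lambda_k:=\sigma_k(H\Sigma H^{\mathsf T})$, the error of the best linear estimator of $HX$ is
$$
d:=\operatorname{tr}(H\Xi H^{\mathsf T})=\sum_k\frac{\lambda_k}{1+\lambda_k}. \tag{4}
$$
This number is also known as the effective dimension.

The distortion-rate function of a Gaussian vector with covariance $C\neq0$ is
$$
\Delta(R;C)=\sum_k\min\{\sigma_k(C),\theta\},\quad\text{where}\quad\sum_k\log^+\frac{\sigma_k(C)}\theta=2R,
$$
and $\Delta(R;0)=0$. The distortion-rate function of $X$ is $\Delta_P(R):=\inf\{\operatorname{mmse}_{X|W}:I(X;W)\le R\}$.

**Theorem 1.** *Let $P\in\mathcal P_\varepsilon(\Sigma)$, let $c=e^{-2\varepsilon}$, and let $Y$ be given by (3). Then*
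$$
\kappa(c)\,d\le\operatorname{mmse}_{HX|Y}\le d, \tag{5}
$$
*where $\kappa(c):=c-(1-c)\theta_c$ and $\theta_c$ is the unique solution in $(0,c]$ of*
$$
\theta\Bigl(2-c+\log\frac c\theta\Bigr)=c. \tag{6}
$$
*Moreover, for every matrix $A$ with $K$ columns,*
$$
c\,\Delta(\varepsilon d;A\Xi A^{\mathsf T})\le\operatorname{mmse}_{AX|Y}\le\operatorname{tr}(A\Xi A^{\mathsf T}). \tag{7}
$$
*In particular, for every log-concave $P$ and every $\gamma>0$,*
$$
\tfrac13\operatorname{tr}(\Sigma^{-1}+\gamma I)^{-1}\le\operatorname{mmse}_{X|\sqrt\gamma X+N}\le\operatorname{tr}(\Sigma^{-1}+\gamma I)^{-1}. \tag{8}
$$

**Theorem 2.** *Under the assumptions of Theorem 1, for all $R\ge0$,*
$$
\tfrac12\log\det(I+cH\Sigma H^{\mathsf T})\le I(X;Y)\le\tfrac12\log\det(I+H\Sigma H^{\mathsf T}), \tag{9}
$$
$$
c\,\Delta(R;\Sigma)\le\Delta_P(R)\le\Delta(R;\Sigma). \tag{10}
$$
*In neither bound can $c$ be increased. For log-concave inputs the optimal constant is $e/(2\pi)$, a loss of about $3.64$ dB.*

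For the last result, call a channel *regular* if it has densities $p(y|x)$ with respect to a $\sigma$-finite measure $\nu$ such that $\sqrt{p(y|\cdot)}$ is locally Lipschitz on the interior of the support of $P$. Its mean Fisher information is
$$
J:=4\int E\Bigl[\nabla_x\sqrt{p(y|X)}\;\nabla_x\sqrt{p(y|X)}^{\mathsf T}\Bigr]\,\nu(dy).
$$

**Theorem 3.** *There is a universal constant $\beta>0$ with the following property. Let $P$ be log-concave, let $\Gamma\succeq0$, and put $d=\operatorname{tr}\bigl(\Gamma(\Sigma^{-1}+\Gamma)^{-1}\bigr)$. Every regular channel with $J\preceq\Gamma$ satisfies*
$$
\operatorname{mmse}_{\Gamma^{1/2}X|Y}\ge\beta\operatorname{tr}\bigl(\Gamma(\Sigma^{-1}+\Gamma)^{-1}\bigr) \tag{11}
$$
*and, for every matrix $A$ with $K$ columns,*
$$
\operatorname{mmse}_{AX|Y}\ge\beta\sum_{k>\lceil d/\beta\rceil}\sigma_k(A\Sigma A^{\mathsf T}). \tag{12}
$$
*If a channel, regular or not, satisfies*
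$$
D_{\rm KL}(P_{Y|X=x}\|P_{Y|X=x'})\le\tfrac12(x-x')^{\mathsf T}\Gamma(x-x') \tag{13}
$$
*on the support of $P$, then (11) holds with $1/(2\pi)$ in place of $\beta$.*

The channel (3) with $H=\Gamma^{1/2}$ has $J=\Gamma$ and error at most $d$. Thus, for each log-concave prior, no bound on the error in (11) that uses only the constraint $J\preceq\Gamma$ can improve on (11) by more than a universal factor.

## III. Proof of the Main Result

Throughout, $X$ is taken to have zero mean. The proof rests on three lemmas. The first is the summation by parts that underlies weak majorization [9].

**Lemma 1.** *Let $r\ge0$ and $\sum_{k\le j}u_k\ge-r$ for $j=1,\dots,n$. If $w_1\ge\dots\ge w_n\ge0$, then $\sum_kw_ku_k\ge-w_1r$.*

*Proof.* With $w_{n+1}=0$, the sum equals $\sum_j(w_j-w_{j+1})\sum_{k\le j}u_k$. ∎

The second lemma bounds the divergence of the joint distribution of $AX$ and $Y$, which is the radius required in [1]. Conditioning the scalar entropy power inequality along the chain rule is a classical device [10]. Here it is applied in order of decreasing SNR, so that only the marginal entropies in (1) are needed. Define
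$$
\ell(\lambda):=\log\frac{1+\lambda}{1+c\lambda}.
$$

**Lemma 2.** *Let $P\in\mathcal P_\varepsilon(\Sigma)$, let $Y$ be given by (3), and let $T=AX$, where $A\in\mathbb R^{j\times K}$ has rank $j\ge0$. Let $\lambda'_k$ be the eigenvalues of the covariance of the residual of $HX$ after linear regression on $T$. Then*
$$
D(T,Y)\le j\varepsilon+\tfrac12\sum_k\ell(\lambda_k')\le(j+d)\,\varepsilon. \tag{14}
$$

*Proof.* Write the residual as $S=HX-LT$. After a rotation of $\mathbb R^M$, its components are uncorrelated, with variances $\lambda'_1\ge\dots\ge\lambda'_n>0$ and zero thereafter. Put
$$
a_k:=2h(S_k|T,S^{k-1})-\log(2\pi e),\qquad r:=2j\varepsilon-2D(T)\ge0 .
$$
For $i\le n$, the vector $(T,S^i)$ is a linear image of $X$ of rank $j+i$, and $S$ is uncorrelated with $T$. Therefore (1) gives
$$
\sum_{k\le i}\bigl(a_k-\log(c\lambda'_k)\bigr)=2i\varepsilon+2D(T)-2D(T,S^i)\ge-r. \tag{15}
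$$

Let $Z=S+N=Y-LT$. Conditioning on $(S^{k-1},N^{k-1})$ and using the independence of the noise shows that
$$
h(Z_k|T,Z^{k-1})\ge h(S_k+N_k|T,S^{k-1}).
$$
For $k\le n$, apply the scalar entropy power inequality for each value of $(T,S^{k-1})$. Jensen's inequality for the convex function $t\mapsto\log(1+e^t)$ then yields
$$
2h(Z|T)\ge M\log(2\pi e)+\sum_{k\le n}\log(1+e^{a_k}).
$$
The tangent to the same function at $\log(c\lambda'_k)$ gives
$$
\log(1+e^{a_k})\ge\log(1+c\lambda'_k)+w_k\bigl(a_k-\log(c\lambda'_k)\bigr),\qquad w_k=\frac{c\lambda'_k}{1+c\lambda'_k}.
$$
The weights are nonincreasing and smaller than one. By (15) and Lemma 1, the linear terms sum to at least $-r$.

Since $D$ is invariant under invertible linear maps,
$$
\begin{aligned}
2D(T,Y)&=2D(T)+M\log(2\pi e)+\sum_k\log(1+\lambda'_k)-2h(Z|T)\\
&\le2D(T)+r+\sum_k\ell(\lambda'_k).
\end{aligned}
$$
This is the first inequality in (14).

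For the second, put $\mu=\lambda/(1+\lambda)$. Then $\ell(\lambda)=-\log(1-(1-c)\mu)$ is convex in $\mu\in[0,1]$, with endpoint values $0$ and $2\varepsilon$. Hence $\ell(\lambda)\le2\varepsilon\mu$. Finally, $\lambda'_k\le\lambda_k$ because $\operatorname{Cov}S\preceq H\Sigma H^{\mathsf T}$. ∎

The third lemma converts a sequence of entropy bounds into an MMSE bound. Let
$$
f_\theta(b):=\min\{b,\theta\}+\theta\log^+(b/\theta).
$$
Differentiating in $\theta$ shows that
$$
\Delta(R;C)=\sup_{\theta>0}\Bigl[\sum_kf_\theta(\sigma_k(C))-2\theta R\Bigr]. \tag{16}
$$
Note also that $f_{c\theta}(cb)=cf_\theta(b)$.

**Lemma 3.** *Let $S\in\mathbb R^n$ have finite second moments and let $W$ be any observation. Suppose that $b_1\ge\dots\ge b_n>0$, $r\ge0$, and*
$$
2h(S^j|W)\ge\sum_{k\le j}\log(2\pi e\,b_k)-r,\qquad j=1,\dots,n .
$$
*Then $\operatorname{mmse}_{S|W}\ge\sum_kf_\theta(b_k)-\theta r$ for every $\theta>0$.*

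*Proof.* Let $a_k=2h(S_k|W,S^{k-1})-\log(2\pi e)$ and $w_k=\min\{b_k,\theta\}$. By the maximum entropy property of the Gaussian distribution and the convexity of the exponential function,
$$
\operatorname{mmse}_{S_k|W}\ge e^{a_k}\ge w_k(1+a_k-\log w_k)=f_\theta(b_k)+w_k(a_k-\log b_k).
$$
Sum over $k$ and apply Lemma 1. ∎

### A. Proof of Theorem 1

The upper bounds are the errors of the best linear estimators. For later use, the lower bounds are proved in the presence of an additional observation $W$ with $\iota:=I(X;W|Y)<\infty$.

For $T=A_0X$ with $A_0$ of full row rank, $D(Y)\ge0$ and $I(T;W|Y)\le\iota$ imply
$$
2h(T|Y,W)\ge\log\det(2\pi e\,A_0\Xi A_0^{\mathsf T})-2D(T,Y)-2\iota. \tag{17}
$$

First consider (7). Let $\xi_k=\sigma_k(A\Xi A^{\mathsf T})$. Let $S$ consist of the coordinates of $AX$ along the corresponding eigenvectors with $\xi_k>0$. Applying (14) and (17) to $T=S^j$ shows that Lemma 3 applies to the observation $(Y,W)$, with $b_k=c\xi_k$ and $r=2\varepsilon d+2\iota$. With $c\theta$ in place of $\theta$, it gives
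$$
\operatorname{mmse}_{AX|Y,W}\ge c\Bigl[\sum_kf_\theta(\xi_k)-2\theta(\varepsilon d+\iota)\Bigr],\qquad\theta>0. \tag{18}
$$
For constant $W$, this and (16) prove (7).

For (5), let $S$ consist of the principal components of $HX$ with $\lambda_k>0$, and put $\mu_k=\lambda_k/(1+\lambda_k)$. For $T=S^j$, the residual eigenvalues in Lemma 2 are $\lambda_{j+1},\lambda_{j+2},\dots$. The first inequality in (14), together with (17), gives
$$
\begin{aligned}
2h(S^j|Y,W)&\ge\sum_{k\le j}\log(2\pi e\,c\mu_k)-\sum_{k>j}\ell(\lambda_k)-2\iota\\
&=\sum_{k\le j}\log(2\pi e\,b_k)-\sum_k\ell(\lambda_k)-2\iota,
\end{aligned}
$$
where $b_k=c\lambda_k/(1+c\lambda_k)$ is nonincreasing. By Lemma 3,
$$
\operatorname{mmse}_{HX|Y,W}\ge\sum_kg(\mu_k)-2\theta\iota,
$$
where
$$
g(\mu):=f_\theta(b(\mu))+\theta\log(1-(1-c)\mu),\qquad b(\mu):=\frac{c\mu}{1-(1-c)\mu}.
$$

It remains to bound $g$ by a linear function. The left side of (6) increases strictly from $0$ to $c(2-c)\ge c$ on $(0,c]$. Hence $\theta_c$ is well defined, and for $0<\theta\le\theta_c$,
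$$
0<s(\theta):=\theta\Bigl(1+\log\frac c\theta\Bigr)\le c-(1-c)\theta,
$$
with equality at $\theta_c$. Fix such a $\theta$.

If $b(\mu)\le\theta$, the inequality $\log(1-x)\ge-x/(1-x)$ gives
$$
g(\mu)\ge\frac{(c-(1-c)\theta)\mu}{1-(1-c)\mu}\ge s(\theta)\mu .
$$
On the subinterval of $[0,1]$ where $b(\mu)\ge\theta$, the function $g(\mu)=\theta(1+\log(c\mu/\theta))$ is concave. The bound $g(\mu)\ge s(\theta)\mu$ holds at the left endpoint by the previous case, and it holds with equality at $\mu=1$. It therefore holds throughout. Consequently,
$$
\operatorname{mmse}_{HX|Y,W}\ge\theta\Bigl(1+\log\frac c\theta\Bigr)d-2\theta\iota,\qquad0<\theta\le\theta_c. \tag{19}
$$
Choosing $W$ constant and $\theta=\theta_c$ proves (5).

For $c=e/(2\pi)=0.432627\ldots$, the left side of (6) at $\theta=0.175$ equals $0.432681\ldots>c$. Thus $\theta_c<0.175$ and
$$
\kappa(c)>c-0.175(1-c)=0.333337\ldots>\tfrac13 .
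$$
Taking $H=\sqrt\gamma I$ proves (8). ∎

### B. Proof of Theorem 2

The upper bounds are the classical extremal properties of the Gaussian distribution [11]. Since
$$
I(X;Y)=\tfrac12\sum_k\log(1+\lambda_k)-D(Y),
$$
the lower bound in (9) is Lemma 2 with $j=0$.

For (10), let $S$ be the vector of principal components of $X$ and let $I(X;W)\le R$. Then $h(S^j|W)\ge h(S^j)-R$. By (1), Lemma 3 applies with $b_k=c\sigma_k(\Sigma)$ and $r=2R$. The claim follows from (16).

To show optimality, take a scalar input of unit variance with $D(X)=\varepsilon$. Lower semicontinuity of the KL divergence gives $\liminf_{\gamma\to\infty}D(\sqrt\gamma X+N)\ge\varepsilon$, so that
$$
I(X;\sqrt\gamma X+N)\le\tfrac12\log(c\gamma)+o(1).
$$
Likewise, asymptotic tightness of the Shannon lower bound [12] gives $e^{2R}\Delta_P(R)\to c$ as $R\to\infty$. The exponential distribution is log-concave and has $D(X)=\varepsilon_*$. ∎

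### C. Proof of Theorem 3

Two known results are used.

1. *Kannan–Lovász–Simonovits (KLS) theorem* (see [13], [14] and the references therein). There is a universal $C_P\ge1$ such that $\operatorname{Var}g(Z)\le C_PE\|\nabla g(Z)\|^2$ for every Lipschitz $g$ and every log-concave $Z$ with identity covariance.
2. *Brascamp–Lieb and Bakry–Émery inequalities* [15]. Suppose that $Z$ has density $e^{-\psi}$, where $\psi(z)-\frac12z^{\mathsf T}B^{-1}z$ is convex and $B\succ0$. Then $\operatorname{Cov}Z\preceq B$ and, for locally Lipschitz $g$,
$$
E\Bigl[g^2\log\fr{g^2}{Eg^2}\Bigr]\le2E[\nabla g^{\mathsf T}B\nabla g].
$$

Put $\varepsilon=\varepsilon_*$, $c=e^{-2\varepsilon}$, $a=1/(1+C_P)$ and $H=\Gamma^{1/2}$. The estimator is given the side information
$$
U=X+\Sigma^{1/2}N',\qquad V=HX+N,
$$
where $N$ and $N'$ are standard Gaussian and independent of each other and of $(X,Y)$. Regularizing a log-concave distribution by Gaussian observations is the idea behind stochastic localization [16].

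*Step 1: Given $(U,V)$, the channel carries little information.* The conditional distribution of $X$ given $(U,V)$ satisfies the second result with $B=\Xi=(\Sigma^{-1}+\Gamma)^{-1}$. Apply it to $g=\sqrt{p(y|\cdot)}$, integrate over $y$, and average over $(U,V)$. This gives
$$
I(X;Y|U,V)\le\tfrac12\operatorname{tr}(\Xi J)\le\tfrac12d. \tag{20}
$$

*Step 2: Conditioning on $U$ retains a fixed fraction of the covariance.* Let $\Sigma_u=\operatorname{Cov}(X|U=u)$. Then
$$
\Sigma_u\preceq\Sigma,\qquad E\,\Sigma_U\succeq a\Sigma. \tag{21}
$$
The first inequality is the Brascamp–Lieb bound. The second is a known consequence of the Poincaré inequality, see [17]. A proof is included for completeness.

By a linear change of variables, assume $\Sigma=I$. For a unit vector $v$, let $\varphi(U)=E[v^{\mathsf T}X|U]$ and $g(x)=E\varphi(x+N')$. Both functions are Lipschitz, since $\nabla\varphi(u)=\Sigma_uv$. Moreover, $\nabla g(x)=E[\varphi(x+N')N']$, so Bessel's inequality gives $\|\nabla g(x)\|^2\le\operatorname{Var}\varphi(x+N')$. The KLS theorem now implies
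$$
\operatorname{Var}g(X)\le C_P\bigl(\operatorname{Var}\varphi(U)-\operatorname{Var}g(X)\bigr),
$$
that is, $\operatorname{Var}g(X)\le(1-a)\operatorname{Var}\varphi(U)$. On the other hand,
$$
\operatorname{Var}\varphi(U)=\operatorname{Cov}(v^{\mathsf T}X,g(X))\le\sqrt{\operatorname{Var}g(X)}.
$$
Thus $\operatorname{Var}\varphi(U)\le1-a$, which proves (21).

*Step 3: Proof of (11).* Given $U=u$, the input is log-concave with covariance $\Sigma_u$, and $V$ is of the form (3). The corresponding effective dimension $d_u$ satisfies
$$
d\ge d_u\ge\operatorname{tr}\bigl(H\Sigma_uH^{\mathsf T}(I+H\Sigma H^{\mathsf T})^{-1}\bigr),
$$
so that $E\,d_U\ge ad$ by (21). Apply (19) conditionally on $U=u$, with $(V,Y)$ in the role of $(Y,W)$. Averaging and using (20) gives
$$
\operatorname{mmse}_{HX|Y}\ge\theta d\Bigl[a\Bigl(1+\log\frac c\theta\Bigr)-1\Bigr]. \tag{22}
$$
The choice $\theta=ce^{-1/a}$ is admissible because $e^{-1/a}(2+1/a)\le4e^{-2}<1$. It proves (11) with
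$$
\beta=ac\,e^{-1/a}.
$$

*Step 4: Proof of (12).* Let $m(t)=\min\{t,\theta\}$, applied to matrices through their eigenvalues. Set
$$
F=A\Sigma^{1/2},\qquad\Xi_u=(\Sigma_u^{-1}+\Gamma)^{-1},\qquad G_u=\Sigma^{-1/2}\Xi_u\Sigma^{-1/2}\preceq I .
$$
The matrix $A\Xi_uA^{\mathsf T}$ has the same nonzero eigenvalues as $G_u^{1/2}F^{\mathsf T}FG_u^{1/2}$. The latter dominates $G_u^{1/2}m(F^{\mathsf T}F)G_u^{1/2}$, whose eigenvalues are at most $\theta$. Hence
$$
\operatorname{tr}m(A\Xi_uA^{\mathsf T})\ge\operatorname{tr}\bigl(G_u\,m(F^{\mathsf T}F)\bigr).
$$
Furthermore, $\Sigma_u-\Xi_u\succeq0$ and
$$
\operatorname{tr}\bigl(\Sigma^{-1}(\Sigma_u-\Xi_u)\bigr)\le\operatorname{tr}\bigl(\Sigma_u^{-1}(\Sigma_u-\Xi_u)\bigr)=d_u\le d.
$$
Together with (21), these bounds give
$$
E\operatorname{tr}m(A\Xi_UA^{\mathsf T})\ge a\operatorname{tr}m(A\Sigma A^{\mathsf T})-\theta d .
$$
Now apply (18) conditionally, use $f_\theta\ge m$, and average using (20):
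$$
\operatorname{mmse}_{AX|Y}\ge c\bigl[a\operatorname{tr}m(A\Sigma A^{\mathsf T})-(2+2\varepsilon)\theta d\bigr].
$$
Let $j=\lceil d/\beta\rceil$. Since $c(2+2\varepsilon)\le2$ and $1/a\ge2$, it holds that $aj\ge(2+2\varepsilon)d$. Take $\theta=\sigma_{j+1}(A\Sigma A^{\mathsf T})$; if this number is zero, there is nothing to prove. Then
$$
\operatorname{tr}m(A\Sigma A^{\mathsf T})=j\theta+\sum_{k>j}\sigma_k(A\Sigma A^{\mathsf T}),
$$
and (12) follows from $ac\ge\beta$.

*Step 5: Channels satisfying (13).* Here neither $U$ nor the KLS theorem is needed. The point $\hat X=E[X|V]$ lies in the convex support of $P$. Using the channel output at $\hat X$ as the reference distribution in the variational formula for mutual information gives
$$
I(X;Y|V)\le\tfrac12E\|H(X-\hat X)\|^2\le\tfrac12d.
$$
Thus (22) holds with $a=1$. The choice $\theta=c/e$ is admissible because $3-c<e$. It yields the bound $cd/e=d/(2\pi)$. ∎

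## IV. Discussion

### A. Smoothing and Causal Filtering

Since no constant depends on $K$, the results extend to continuous time. Let $(X_t)_{0\le t\le T}$ be a measurable process with $E\int_0^TX_t^2\,dt<\infty$. Assume that all finite-dimensional projections of $X$ in $L^2[0,T]$ are log-concave. Let $dY_t=X_t\,dt+dB_t$, where $B$ is an independent Brownian motion, and let $\lambda_k$ be the eigenvalues of the covariance operator of $X$.

**Corollary 1.** *The integrated error of the best linear smoother is at most $3$ times that of the optimal smoother. The integrated error of the best linear causal filter is at most $2\pi/e\approx2.31$ times that of the optimal causal filter.*

*Proof.* In the Karhunen–Loève basis, the observation is equivalent to $Y_k=S_k+N_k$, $k\ge1$. For $j\le n$, Theorem 1 gives
$$
\frac13\sum_{k\le n}\frac{\lambda_k}{1+\lambda_k}\le\operatorname{mmse}_{S^j|Y^n}+\sum_{k>j}\lambda_k .
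$$
Let $n\to\infty$, using martingale convergence, and then let $j\to\infty$. This proves the first claim.

By Duncan's theorem [18], the optimal integrated causal error equals $2I(X;Y)$. Applying (9) to $(S^n,Y^n)$ and letting $n\to\infty$ shows that it is at least
$$
\sum_k\log(1+c\lambda_k)\ge c\sum_k\log(1+\lambda_k),\qquad c=\frac e{2\pi}.
$$
The last sum is the optimal causal error of the Gaussian process with the same covariance. It therefore equals the error of the best linear causal filter. ∎

### B. Compressed Sensing

Gribonval, Cevher and Davies [19] showed that independent Laplace coefficients are not compressible in the sense needed for sparse recovery. The following bound applies to every log-concave prior and every decoder.

**Corollary 2.** *For log-concave $P$ and any $M$ measurements of the form (3), however high their SNR,*
$$
\operatorname{mmse}_{X|Y}\ge\frac e{2\pi}\sum_{k>2M}\sigma_k(\Sigma).
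$$

*Proof.* Assume $K>2M$. Use (18) with $A=I$, $\iota=0$ and $\theta=\xi_{M+1}$. Since $2\varepsilon_*d\le M$, the right side is at least $c\sum_{k>M}\xi_k$. The matrix $\Sigma-\Xi$ has rank at most $M$, so that $\xi_k\ge\sigma_{k+M}(\Sigma)$. ∎

Keeping $2M$ principal components thus comes within a factor $2\pi/e$ of any fixed set of $M$ linear measurements with optimal decoding.

### C. Inputs That Are Not Log-Concave

Suppose that $X$ is a linear image of independent variables $Z_i$ with $D(Z_i)\le\varepsilon$. The Zamir–Feder inequality [20] states that replacing the $Z_i$ by independent Gaussian variables of the same entropies does not increase the entropy of any linear image. Hence $P\in\mathcal P_\varepsilon(\Sigma)$, and Theorem 1 applies. For such inputs, (9) already follows from [20]. Lemma 2 shows that independence can be replaced by the marginal constraints (1).

### D. Limits of the Bounds

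Some assumption on the input is necessary. For a binary scalar input in (3), $\operatorname{mmse}_{HX|Y}\to0$ at high SNR, whereas $d\to1$.

A constant-factor bound also cannot hold for every weighting matrix $A$. Let $X_1,\dots,X_K$ be independent standard exponential variables. Let $H$ be $\sqrt\gamma$ times the orthogonal projection onto $(1,\dots,1)^\perp$, and let $S=\sum_kX_k$. Since $S$ and $Y$ are uncorrelated, the linear error is $K$ for all $\gamma$. As $\gamma\to\infty$, however, the error of the estimator
$$
1+\gamma^{-1/2}\sum_k\bigl(Y_k-\min_iY_i\bigr)
$$
converges in mean square to $K\min_iX_i-1$, whose second moment is one. The correction by $d$ in (7) and (12) therefore cannot be dropped.

The constant $1/3$ in (8) is not claimed to be optimal. For a standard scalar exponential input, numerical integration gives a ratio of about $0.79$ at $\gamma\approx2.8$.

## V. Examples

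### A. Uniform Input on a Convex Body

Let $X$ be uniform on any convex body whose covariance has eigenvalues $\gamma/k^2$, $k=1,\dots,K$, and let $Y=X+N$. The Cramér–Rao bound is vacuous. For uniform distributions, $D(X)$ is smallest on ellipsoids and diverges with $K$ even there. Hence the lower bound of [1] with the moment-matched reference tends to zero. In contrast, Theorem 1 places the MMSE between $d/3$ and $d$, where
$$
d=\sum_{k=1}^K\frac{\gamma}{k^2+\gamma}\longrightarrow\frac{\pi\sqrt\gamma\coth(\pi\sqrt\gamma)-1}{2}.
$$
Neither the shape nor the volume of the body needs to be known.

### B. Colored Signals in Generalized Gaussian Noise

Let $Y=X+Z$, where $X$ is log-concave and $Z$ is independent of $X$. Let the components of $Z$ be i.i.d. with density proportional to $\exp(-|z/b|^q)$, $q\ge1$, with variance $v$ and Fisher information $\gamma$. Theorem 3 and the linear estimator give
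$$
\beta\operatorname{tr}(\Sigma^{-1}+\gamma I)^{-1}\le\operatorname{mmse}_{X|Y}\le\operatorname{tr}(\Sigma^{-1}+v^{-1}I)^{-1}.
$$
Since $\gamma v\ge1$, the two bounds differ by at most the factor $\gamma v/\beta$, which depends only on $q$.

### C. Logistic Regression

Given $X$, let $Y_1,\dots,Y_M$ be independent binary variables whose log-odds are the entries of $ZX$, for a fixed design matrix $Z$. The second derivative of $\log(1+e^t)$ is at most $1/4$, so (13) holds with $\Gamma=Z^{\mathsf T}Z/4$. For every log-concave prior, Theorem 3 yields
$$
\operatorname{mmse}_{ZX|Y}\ge\frac2\pi\sum_k\frac{\sigma_k(Z\Sigma Z^{\mathsf T})}{4+\sigma_k(Z\Sigma Z^{\mathsf T})}.
$$
Minimax bounds for such models were derived from [3] by Lee and Courtade [21]. The bound above holds for each log-concave prior separately, with no condition on the design.

## VI. Conclusions and Outlook

Constraining the non-Gaussianity of every marginal leads to MMSE bounds that do not deteriorate with the dimension. For log-concave signals in white Gaussian noise, linear smoothing and filtering are optimal up to small explicit factors, and the largest possible loss in mutual information and distortion has been determined in decibels. For general channels, the best bound on the Fisher-weighted error in terms of the mean Fisher information has been identified up to a universal factor.

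Three questions remain open.

- What is the optimal constant in (8)? A natural candidate is the value attained by a scalar exponential input.
- Among log-concave inputs with given covariance, do independent exponential principal components minimize the mutual information in white Gaussian noise at every SNR? The high-SNR limit of this statement is the theorem of [8].
- Can $\beta$ be made comparable to $1/(2\pi)$ when only the mean Fisher information is constrained?
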